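\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\spn}{sp}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\ot}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}

\title{Minimax Regret without a $Q$-table for\\ Average-reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online reinforcement learning in weakly communicating average-reward Markov decision processes with $S$ states and $A$ actions. Zhang and Xie obtained regret $\ot(S^5A^2\spn(h^*)\sqrt T)$ with $O(SA)$ memory, where $\spn(h^*)$ is the span of the optimal bias function. We give a polynomial-time algorithm that uses $\ot(S)$ memory and attains the minimax regret $\ot(\sqrt{(1+\spn(h^*))SAT})$ once $T$ exceeds a polynomial in $S$, $A$ and the diameter. It knows neither the span nor the diameter. Up to logarithmic factors, the optimal rate therefore needs no more memory than a single policy. The algorithm solves the Bellman linear program while repeatedly forgetting and remeasuring almost all of its constraints.
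\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a Markov decision process (MDP) spends two resources: the reward it loses while learning, and memory. Model-based algorithms store an empirical transition kernel, which has $S^2A$ entries. Model-free algorithms store a few numbers for each of the $SA$ state-action pairs.

For average-reward MDPs, model-based algorithms attain regret $\ot(\sqrt{\spn(h^*)SAT})$ for large $T$ \citep{ZJ,BZ,ZZC}, matching the lower bound of \citet{JOA}. The first model-free $\sqrt T$ bound for weakly communicating MDPs is due to \citet{ZX}. Their algorithm UCB-AVG takes $\spn(h^*)$ as input, uses $O(SA)$ space, and has regret $\ot(S^5A^2\spn(h^*)\sqrt T)$. They argue that this space is unimprovable because a $Q$-function has $SA$ entries.

A policy, however, has only $S$ entries, and an agent may discard what it knows about an action and measure it again later. Each new measurement costs regret, and every change of the value function may call for new ones. This leads to the question we address: can an agent with about $S$ memory cells attain the minimax regret?

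\paragraph{Contributions.} We show that it can, for polynomially large $T$.
\begin{itemize}
\item Our algorithm \texttt{STREAM-AVG} has regret $\ot(\sqrt{(1+\spn(h^*))SAT}+(SAD)^{c})$ in every weakly communicating MDP and uses $\ot(S)$ space. Here $c$ is an absolute constant and $D$ is the diameter defined in Section~\ref{sec:prelim}. Compared with UCB-AVG, the leading term becomes optimal, the space loses its factor $A$, and the span need not be known. To our knowledge, no earlier algorithm attains the minimax rate with $o(SA)$ memory.
\item Two techniques make this possible. One enforces all $SA$ Bellman inequalities while storing $\ot(S)$ of them, at the price of polylogarithmically many accurate measurements of the whole MDP. The other carries out these measurements along one trajectory with near-optimal regret.
\end{itemize}
In one respect the result is weaker than that of \citet{ZX}. Their bound does not involve $D$, so it can be the better one when $T$ is small compared with a polynomial in $D$.

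\subsection{Additional Related Work}

\paragraph{Regret for average-reward MDPs.} Table~\ref{tab} lists the closest results. \citet{AA} give another model-free $\sqrt T$ bound, assuming that some state is visited frequently under all policies.

\begin{table}[h]
\centering\footnotesize
\caption{Regret and space, up to logarithmic factors, for $\spn(h^*)\ge1$.}\label{tab}
\begin{tabular}{l|c|c|l}\hline
Algorithm & Regret & Space & Comment\\\hline
UCRL2 \citep{JOA} & $DS\sqrt{AT}$ & $S^2A$ & communicating\\
PMEVI-DT \citep{BZ} & $\sqrt{\spn(h^*)SAT}$ & $S^2A$ & $T\ge\poly(S,A,\spn(h^*))$\\
FOCUS \citep{ZZC} & $\sqrt{\spn(h^*)SAT}$ & $S^2A$ & $T\ge\spn^2(h^*)S^3A$\\
Optimistic Q-learning \citep{Wei} & $\spn(h^*)(SA)^{1/3}T^{2/3}$ & $SA$ & known span\\
UCB-AVG \citep{ZX} & $S^5A^2\spn(h^*)\sqrt T$ & $SA$ & known span\\
\textbf{STREAM-AVG (this work)} & $\sqrt{\spn(h^*)SAT}$ & $S$ & $T\ge\poly(S,A,D)$\\\hline
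\end{tabular}
\end{table}

\paragraph{Learning with little memory.} With a simulator, \citet{ZC} and \citet{CLZ} reach the optimal leading sample complexity in $\ot(SA)$ space. For bandits ($S=1$), \citet{LPSY} and \citet{CK} obtain near-optimal regret with constantly many memory cells by revisiting the arms. A bandit agent can play any arm at any time, and the quality of an arm does not depend on a changing value function. Neither is true in an MDP.

\section{Preliminaries}\label{sec:prelim}

We index state-action pairs by $i$. Pair $i$ has state $s(i)$, reward $r_i\in[0,1]$ and transition vector $P_i$. The rewards and transitions are unknown. At step $t$ the agent is in state $s_t$, plays a pair $i_t$ with $s(i_t)=s_t$, and observes $r_{i_t}$ and $s_{t+1}\sim P_{i_t}$. For $\rho\in\mathbb R$ and $v\in\mathbb R^S$ write
\[
\partial_iv=v(s(i))-P_iv,\qquad g_i(\rho,v)=\rho-r_i+\partial_iv .
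\]
We call $g_i(\rho,v)$ the \emph{slack} of pair $i$.

The MDP is weakly communicating: it has a closed communicating class $\cC$, and all other states are transient under every policy. The optimal average reward $\rho^*$ and bias $h^*$ satisfy $\min_{i:s(i)=s}g_i(\rho^*,h^*)=0$ for all $s$. Averaging slacks under an optimal stationary distribution shows that
\begin{equation}\label{eq:weak}
\rho-\rho^*\ge\min_ig_i(\rho,v)\quad\text{for all }(\rho,v).
\end{equation}
The regret is $\mathrm R(T)=\sum_{t\le T}(\rho^*-r_{i_t})$. Let $D\ge1$ be the least number such that every state of $\cC$ can be reached from every state in expected time at most $D$. It is always finite, and it is the usual diameter if the MDP is communicating.

\paragraph{Notation.} $\spn(v)=\max v-\min v$, and $\V(P_i,v)$ is the variance of $v$ under $P_i$. For failure probability $\delta$, put $\iota=\lceil C\ln(2T/\delta)\rceil$ with $C$ a large absolute constant. The symbol $\ot$ hides powers of $\iota$. Space is the count of stored numbers, including random seeds and working memory.

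\section{Overview of Techniques}

We maintain a feasible point of the linear program $\min\{\rho: g_i(\rho,v)\ge0\ \forall i\}$ with $\rho-\rho^*=O(\epsilon)$, and repeatedly halve $\epsilon$. The budget for one halving is $\ot(\spn(h^*)SA/\epsilon)$. This is the regret of measuring every slack to accuracy $\epsilon$ only polylogarithmically often.

\smallskip\noindent\textbf{Checking Constraints at Many Accuracies.} We solve many programs with $\ot(S)$ constraints and average their solutions. After each dyadic block of solutions, we look for the pairs that the block violates and impose them on the next block. Short blocks are frequent but need only coarse measurements, so all block lengths cost the same in total. To keep the violators few, we enforce nested random subsets of pairs with increasing accuracy. This builds on the observation of \citet{Cl} that a point satisfying a random sample of constraints violates few others.

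\smallskip\noindent\textbf{Paying for Measurements.} To sample a pair repeatedly, the agent must keep returning to its state. We measure pairs in batches, so that they share these journeys, and postpone the expensive pairs to later batches. The total cost is small if $(\rho,v)$ is central in the feasible set. We restore centrality by increasing the logarithmic barrier, approximated by Lewis-weight sampling \citep{CP,MMR}.

\smallskip\noindent\textbf{Differences Are Cheap.} Measuring a slack is expensive. Measuring the \emph{difference} of a slack between two feasible points costs regret only polylogarithmic in $1/\epsilon$. This is related to the value-difference estimates of \citet{ZX}, and we use their spanning-tree construction as a preconditioner. To track a changing value function we use dyadic snapshots, as \citet{CLZ} do with a simulator.

\section{Main Results for the Online Setting}

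\subsection{Algorithm}

The algorithm first restricts the MDP to $\cC$ and computes a rough bias estimate $h_0$. It then fixes a radius $L$ and random weights $\omega_i\ge1$, stored through a short seed, with $\Omega=\sum_i\omega_i=\ot(SA)$. Put
\[
H=1+\spn(h_0),\quad \tau_i=1+\frac{\V(P_i,h_0)}H,\quad \alpha=\frac{10^{-5}}{\iota^2},\quad \eta=3\iota\alpha,\quad G_*=\frac{\Omega\iota}{\alpha^2}.
\]
The state of the algorithm is a \emph{design}. It consists of a point $(\rho,v)$ with slacks $g_i=g_i(\rho,v)$, numbers $\epsilon\le1$ and $G\ge G_*$, and a list $\cR$ of $\ot(S)$ pairs with stored \emph{prices} $c_j\in[g_j,2g_j]$. We require
\begin{gather}
g_i\ge\epsilon\tau_i\ \text{ for all }i,\qquad \rho\le\min\{6,\rho^*+12\epsilon\},\tag{D1}\\
\sum_i\omega_i\frac{|\partial_iz|}{g_i}\le G\ \text{ for all }z\in\cZ:=\{z:\spn(z)\le L,\ \partial_jz\ge-2g_j\ \forall j\in\cR\}.\tag{D2}
\end{gather}
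Condition (D2) is our notion of centrality. The numbers $g_i$ and $\tau_i$ are not stored. Algorithm~\ref{alg:main} updates the design with two subroutines, which are specified in Appendix~\ref{app:proof} next to their analysis.

\begin{algorithm}[h]
\caption{\texttt{STREAM-AVG}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,A,T,\delta$.
\STATE Find $\cC$, compute $h_0$ and draw the weights (Appendix~\ref{app:init}).
\STATE $\rho\gets6$; $v\gets-(\max h_0-h_0)^2/H$; $\epsilon\gets1$; $\cR\gets\emptyset$; $G\gets\min\{12^kG_*:k\ge0,\ 12^kG_*\ge\Omega L\}$.
\WHILE{$G>G_*$}
\STATE Run \texttt{Center}, which divides $G$ by $12$.
\ENDWHILE
\WHILE{$\epsilon>\sqrt{HSA/T}$}
\STATE Run \texttt{Lower}, which about halves $\epsilon$ and multiplies $G$ by $12$. Then run \texttt{Center}.
\ENDWHILE
\STATE Run \texttt{Exploit} until time $T$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}

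\begin{theorem}\label{thm}
There is an absolute constant $c$ with the following property. Algorithm~\ref{alg:main} uses $S\iota^{O(1)}$ space and time polynomial in $S,A,T,\iota$. In every weakly communicating MDP, with probability at least $1-\delta$,
\[
\mathrm R(T)\le\ot\Big(\sqrt{(1+\spn(h^*))SAT}\Big)+(SAD\iota)^c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\paragraph{Regret optimality.} Communicating MDPs have $\spn(h^*)\le D$, so the leading term matches the $\sqrt{DSAT}$ lower bound of \citet{JOA} up to logarithmic factors.

\paragraph{Memory efficiency.} Memory of order $S$ cannot be avoided. Let $A\ge16$, let all transitions be uniform, and give reward $1$ to one uniformly random action in each state and $0$ to the others. If the agent carries $b$ bits from step to step, Fano's inequality bounds its chance of playing the rewarded action by $(b/S+1)/\log_2A$. Hence $b\le\frac14S\log_2A$ forces expected regret at least $T/2$.

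\paragraph{Computational efficiency.} All optimization is done by first-order methods. We have not optimized $c$ or the powers of $\iota$, and they are large. The theorem identifies the memory that the optimal rate requires; the algorithm is not meant to be practical.

\section{Conclusions}

The minimax regret rate of average-reward RL is attainable with $\ot(S)$ memory. It remains open whether, with this memory, the diameter in the additive term can be replaced by the span.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:drift}
Let $X_t,Y_t$ take values in a fixed interval of length $\ell$, and let $p_t,q_t\ge0$. Suppose that $X_t,p_t,q_t$ are $\mathcal F_t$-measurable, $Y_t$ is $\mathcal F_{t+1}$-measurable, and $\E[Y_t\mid\mathcal F_t]-X_t\ge p_t-q_t$. With probability at least $1-e^{-\iota}$, for all $n$,
\[
\sum_{t\le n}p_t\le2\sum_{t\le n}q_t+2\sum_{t<n}|X_{t+1}-Y_t|+2\ell(\iota+1).
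\]
\end{lemma}
\begin{proof}
Reflect and shift the variables to get $X_t',Y_t'\in[\ell,2\ell]$ with $d_t:=X_t'-\E[Y_t'\mid\mathcal F_t]\ge p_t-q_t$. Since $(1-x)e^x\le1$, the product $\prod_t(Y_t'/X_t')e^{d_t/X_t'}$ is a nonnegative supermartingale. Ville's inequality gives $\sum_td_t/X_t'\le\iota+\ln2+\sum_t|X_{t+1}-Y_t|/\ell$. Finally, $d_t/X_t'\ge p_t/(2\ell)-q_t/\ell$.
\end{proof}

\begin{lemma}\label{lem:ucb}
Take $n$ i.i.d.\ samples from an interval of length $\ell$, with mean $\mu$, variance $\sigma^2$, and empirical versions $\hat\mu,\hat\sigma^2$. With probability at least $1-4e^{-\iota}$, the bound $U=\hat\mu+\hat\sigma\sqrt{2\iota/n}+3\ell\iota/n$ satisfies
\[
0\le U-\mu\le4\sigma\sqrt{\iota/n}+9\ell\iota/n .
\]
\end{lemma}
\begin{proof}
Theorem 1 of \citet{AMS} states that $|\hat\mu-\mu|\le U-\hat\mu$ with probability at least $1-3e^{-\iota}$. The Chernoff bound for the squared deviations from $\mu$ gives $\hat\sigma^2\le2\sigma^2+\ell^2\iota/n$ with probability at least $1-e^{-\iota}$.
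\end{proof}

\begin{lemma}\label{lem:square}
If $\partial_ih\ge-2$ and $f=\max h-h$, then $-\partial_i(f^2)\ge\V(P_i,h)-4\spn(h)$.
\end{lemma}
\begin{proof}
The left side is $\V(P_i,h)+(P_if)^2-f(s(i))^2$. Now use $f(s(i))-P_if\le2$ and $0\le f\le\spn(h)$.
\end{proof}

\begin{lemma}[Known results]\label{lem:known}\hfill
\begin{itemize}
\item[(a)] \citep[Lemma 2]{Wei} The optimal $\gamma$-discounted value function satisfies $\spn(V_\gamma)\le2\spn(h^*)$ and $\|(1-\gamma)V_\gamma-\rho^*\|_\infty\le(1-\gamma)\spn(h^*)$.
\item[(b)] \citep[Theorem 1.1]{Tr} If independent $S\times S$ matrices satisfy $0\preceq X_i\preceq\beta I$ and $\sum_i\E X_i=I$, then $\frac34I\preceq\sum_iX_i\preceq\frac54I$ with probability at least $1-2Se^{-1/(48\beta)}$.
\item[(c)] \citep[Lemma 6.3 and Theorem 4.12]{LT} Let $\chi_i\sim\mathrm{Bernoulli}(p_i)$ and uniform signs $\sigma_i$ be independent. Let $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$. For vectors $a_i$, $q\ge1$, and $y$ ranging over a bounded set,
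\[
\Big\|\sup_y\Big|\sum_i\Big(\frac{\chi_i}{p_i}-1\Big)\phi_i(a_i^\top y)\Big|\Big\|_{L^q}\le4\Big\|\sup_y\Big|\sum_i\frac{\sigma_i\chi_i}{p_i}a_i^\top y\Big|\Big\|_{L^q}.
\]
\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

The proof has four steps, which are combined in Appendix~\ref{app:final}.
\begin{enumerate}
\item We construct the first design (Appendix~\ref{app:init}).
\item We show that a design lets the agent measure all slacks with small regret (Appendix~\ref{app:scan}).
\item We develop tools for optimizing with short lists of pairs (Appendix~\ref{app:opt}).
\item We analyze \texttt{Lower} and \texttt{Center} (Appendix~\ref{app:update}).
\end{enumerate}

\paragraph{Conventions.} If $T<(SAD\iota)^c$, the regret bound is trivial. Otherwise $T^{1/c}/(SA\iota)$ is an upper bound on the diameter. The algorithm uses this number, and from now on $D$ denotes it. We write $\poly$ for quantities $(SAD\iota)^{O(1)}$ whose exponents do not depend on $c$. We choose $c$ last, so that each of them is at most $T^{1/4}$. In particular $\log_2\poly\le\iota/10$.

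The run is cut off at time $T$, and all cost bounds apply to interrupted subroutines too. Each concentration bound below is applied, conditionally on the past, to randomness that has not yet been observed. There are $T^{O(1)}$ applications, each failing with probability at most $\poly\cdot e^{-\iota}$. For large $C$ they all hold with probability at least $1-\delta$, and we argue on this event. If a list or loop ever exceeds the bound proved for it, or if $T^{1/c}<SA\iota$, the algorithm plays arbitrarily from then on. The space and time bounds therefore always hold.

\subsection{Initialization}\label{app:init}

\begin{lemma}\label{lem:reach}
A procedure \texttt{Reach} with $O(S)$ space reaches any given $s^\circ\in\cC$ from any state within $t_0=\poly$ steps.
\end{lemma}
\begin{proof}
Let $V^\circ\le D$ be the minimal expected hitting time of $s^\circ$. Start with $V=0$ and, at each state, a pointer to the first action. Divide the visits to each state $s$ into blocks of $n=\lceil2D^2\iota\rceil$, and play the indicated action during a block. The block \emph{passes} if the average of $V$ at the observed successors is at most $V(s)-\frac14$. After a failed block, advance the pointer cyclically. When it returns to the first action, raise $V(s)$ by $\frac14$.

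If $V\le V^\circ$ and $V(s)>V^\circ(s)-\frac14$, every block of the quickest action passes, by Hoeffding's inequality. Hence $V\le V^\circ$ throughout, and only $O(SAD)$ blocks fail or are incomplete. The sum of $V(s_t)-V(s_{t+1})$ over all steps is at most $SD$. A passed block contributes at least $n/4$ to this sum, and any other block at least $-nD$. So there are $O(SAD^2)$ blocks.
\end{proof}

Run \texttt{Reach} for at most $t_0$ steps toward each state in turn. Afterwards the agent is in $\cC$, so a second such sweep succeeds exactly on $\cC$. We discard the other states. Following a quickest route between two states shows that
\begin{equation}\label{eq:span}
\partial_iv\ge-x\text{ for all }i\quad\Longrightarrow\quad\spn(v)\le xD .
\end{equation}
In particular $\spn(h^*)\le D$. Set $L=12Dt_0$.

Let $\zeta=1/\poly$, to be fixed in Appendix~\ref{app:final}. Calling \texttt{Reach} before each play gives independent samples from any $P_i$. Run value iteration with $\gamma=1-\zeta/(2D)$. Replace each expectation by an average of $\poly$ new samples, and keep only a running maximum over actions. This takes $\poly$ steps and $O(S)$ space, and returns $h_0$ with $\|h_0-V_\gamma\|_\infty\le\zeta/4$. By Lemma~\ref{lem:known}(a),
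\begin{equation}\label{eq:h0}
g_i(\rho^*+\zeta,h_0)\ge0\ \text{ for all }i,\qquad H\le2+2\spn(h^*).
\end{equation}
Lemma~\ref{lem:square} applied to $h_0$ shows that the initial point of Algorithm~\ref{alg:main} has $g_i\ge\tau_i\ge1$. Thus (D1) holds, and (D2) holds because $G\ge\Omega L$.

\paragraph{Random labels.} Let $\kappa\in[3\iota,6\iota]$ be a power of two, let $K$ be the least integer with $\kappa^K\ge A$, and let $d=10S\iota$. Give each pair a label of $K$ digits in $\{0,\dots,\kappa-1\}$. Each digit position uses its own $\kappa d$-wise independent uniform hash function, obtained from a random polynomial over a field of characteristic two. The seeds take $\ot(S)$ space.

A \emph{cell} of depth $l$ is the set of pairs with given first $l$ digits. The cells form a $\kappa$-ary tree. Let $\cI_k$ be the cell whose first $k$ digits are zero, so that $\cI_0$ contains all pairs. Define $\omega_i=\max\{\kappa^k:i\in\cI_k\}$.

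Consider spanning trees on the states whose edge weights $W_e$ are powers of two in $[1/T,T]$. For such a tree, let $\len(i)$ be the expected sum of $1/W_e$ along the path from $s(i)$ to $s'\sim P_i$. A \emph{test set} is the set of pairs on which, for some tree, some linear function of
\[
\big(1,\ r_i,\ \mathbf e_{s(i)}-P_i,\ \tau_i,\ \len(i)\big)
\]
is nonnegative, or the complement of such a set.

\begin{lemma}\label{lem:hash}
The following hold for all test sets $U$ and all $k$.
\begin{itemize}
\item[(i)] Every cell $\mathcal W$ of depth $l\ge k$ in the subtree of $\cI_k$ has $|U\cap\mathcal W|\le2\kappa^{k-l}|U\cap\cI_k|+d$.
\item[(ii)] If $k<K$ and $U\cap\cI_{k+1}=\emptyset$, then $|U\cap\cI_k|<\kappa d$.
\end{itemize}
In particular, cells of depth $K$ have at most $2S+d$ pairs, and $\Omega=\ot(SA)$.
\end{lemma}
\begin{proof}
The family of test sets is fixed before the labels are drawn. By Sauer's lemma it has at most $2(S\iota)^S(SA+1)^{S+4}\le e^{S\iota}$ members. Fix $U$ and condition on the first $k$ digits. The count $X=|U\cap\mathcal W|$ has mean $\mu=\kappa^{k-l}|U\cap\cI_k|$, and $\E[X(X-1)\cdots(X-d+1)]\le\mu^d$. So (i) fails with probability at most $2^{-d}$. Statement (ii) fails with probability at most $(1-1/\kappa)^{\kappa d}\le e^{-d}$. Take a union bound.
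\end{proof}

\subsection{Measuring the Slacks}\label{app:scan}

Fix a design with $G\le\poly$ and $\epsilon\ge T^{-1/2}/3$. By \eqref{eq:weak}, \eqref{eq:span} and (D1),
\[
\rho\ge\rho^*+\epsilon,\qquad\spn(v)\le6D,\qquad g_i\le12D .
\]
The \emph{cost} of a sequence of steps is $\sum_tg_{i_t}$. Thus a call of \texttt{Reach} costs at most $L$. A cost is \emph{minor} if it is at most $\poly\cdot(1+\zeta/\epsilon)$, with a polynomial that does not depend on $\zeta$.

\begin{lemma}\label{lem:local}
For all $z\in\cZ$ and all $i$, we have $\E_{s'\sim P_i}|z(s')-z(s(i))|\le3Gg_i$. Moreover, $\V(P_i,v)\le2H\tau_i+6LG(1+\zeta/\epsilon)g_i$.
\end{lemma}
\begin{proof}
Let $z'=\min\{z,z(s(i))\}$. For every pair $j$ we have $\partial_jz'\ge\min\{\partial_jz,0\}$, so $z'\in\cZ$. The expectation equals $2\partial_iz'-\partial_iz$, which is at most $3Gg_i$ by (D2).

By \eqref{eq:h0}, $\partial_j(h_0-v)\ge-g_j-\zeta\ge-(1+\zeta/\epsilon)g_j$ and $\spn(h_0-v)\le L$. Hence $(h_0-v)/(1+\zeta/\epsilon)\in\cZ$. The first claim gives $\V(P_i,h_0-v)\le3LG(1+\zeta/\epsilon)g_i$, and the second follows.
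\end{proof}

The agent moves by Algorithm~\ref{alg:nav}, an optimistic $Q$-learning method on a short list. A pair may occur several times in a list, with different numbers attached.

\begin{algorithm}[h]
\caption{\texttt{Navigate}}\label{alg:nav}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a list $\cL\supseteq\cR$ of size $\ot(S)$, prices $c_j\ge g_j$ (those of the design on $\cR$), bonuses $\beta_j\ge0$.
\STATE $z\gets0$; all states are unmarked.
\LOOP
\STATE At the current state $s$, set $x\gets\max\{-L,\ \max_{j\in\cL:s(j)=s}(\beta_j-c_j+U_j)\}$.
\STATE If $x\le z(s)$, set $z(s)\gets x$ and mark $s$. If all states are marked, halt.
\STATE If $x>-L$, play a maximizing pair. Otherwise \texttt{Reach} an unmarked state.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Here $U_j$ is the following upper bound on $P_jz$. Let $z_t$ be the vector before iteration $t=0,1,\dots$. For each nonzero bit $k$ of $t$, put $t_k=2^k\lfloor t/2^k\rfloor$. The increments $f=z_{t_k}-z_{t_k-2^k}\le0$ sum to $z_t$. Bound each $P_jf$ by Lemma~\ref{lem:ucb}, with $\ell=\|f\|_1$ and the plays of $j$ since iteration $t_k$. If there are no such plays, use the bound $0$. Then $U_j$ is the sum of these bounds. This needs $O(\iota)$ snapshots of $z$ and $O(\iota)$ accumulators per listed pair.

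\begin{lemma}\label{lem:nav}
If \texttt{Navigate} halts, then $z\in\cZ$ and $\partial_jz\ge\beta_j-c_j$ for all $j\in\cL$. At all times, its cost is at most three times the total bonus of the pairs played, plus $\poly$.
\end{lemma}
\begin{proof}
The vector $z\in[-L,0]^S$ only decreases. Just after an update of $z(s)$, the listed pairs at $s$ satisfy $\partial_jz\ge\beta_j-c_j$, and decreases at other states preserve this. At an unmarked state, $z(s)=0$ and so $\partial_jz\ge0$. This proves the first claim and shows that every $z_t$ lies in $\cZ$.

By Lemma~\ref{lem:local}, each increment $f$ has $\V(P_j,f)\le6Gc_j\|f\|_1$. If $f$ is in use during $n$ plays of $j$, its errors over these plays sum to $\ot(\sqrt{Gc_j\|f\|_1n}+\|f\|_1)$. For a fixed bit $k$, the increments cover disjoint time intervals, so their norms sum to at most $SL$. Let $\Sigma$ be the total price of the plays, counting $L$ for each call of \texttt{Reach}. By Cauchy--Schwarz, the errors $e_t=U_j-P_jz_t$ of the played pairs satisfy
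\[
\sum_te_t\le\poly\cdot(1+\sqrt\Sigma)\le\Sigma/6+\poly .
\]
Let $X_t$ be the value of $z_{t+1}$ at the state of iteration $t$, and $Y_t$ the value of $z_t$ at the next state. A play of $j$ has $\E[Y_t\mid\mathcal F_t]-X_t\ge c_j-\beta_j-e_t$. For a call of \texttt{Reach}, $X_t=-L$ and we put $Y_t=0$. Also $\sum_t|X_{t+1}-Y_t|\le2SL$. Lemma~\ref{lem:drift} gives $\Sigma\le2(\text{total bonus})+\Sigma/3+\poly$. The cost is at most $\Sigma$.
\end{proof}

\paragraph{Probing.} Suppose we hold an estimate $\bar g_i\in[g_i,\poly\cdot g_i]$. Run \texttt{Navigate} on $\cR$ with zero bonuses, together with $i$ at price $\bar g_i$ and bonus $(2G+1)\bar g_i$. By (D2) it cannot halt. So, for any prescribed polynomial, we obtain $\poly/g_i$ samples from $P_i$ at cost $\poly$. We call this \emph{probing} $i$.

\begin{lemma}\label{lem:scan}
Let $0\le k\le K$ and $\lambda\in[1/\poly,\poly]$. A procedure $\mathtt{Scan}(k,\lambda)$ with $\ot(S)$ space outputs each pair $i\in\cI_k$ once, together with a number
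\[
\bar g_i\in[g_i,\ (1+\alpha)g_i+\lambda\epsilon\tau_i].
\]
Its cost is $\ot(GH/(\kappa^k\lambda\epsilon))$ plus a minor cost. The caller may run other procedures between outputs.
\end{lemma}
\begin{proof}
\textbf{Step 1: One pair.} For a large constant $C_1$, let
\[
b=\frac{C_1\iota}{\alpha^2}\Big(\frac H{\lambda\epsilon}+LG\Big(1+\frac\zeta\epsilon\Big)\Big).
\]
Each play of $i$ gives the unbiased sample $\rho-r_i+v(s(i))-v(s')$ of $g_i$. Whenever the sample count $n$ is a power of two, compute $U$ as in Lemma~\ref{lem:ucb}. If $nU\ge b$, the pair is \emph{finished} and is output with $\bar g_i=U$. Otherwise its price, initially $b$, becomes $b/n>g_i$. The prices of all its plays therefore sum to at most $\iota b$. At the finish $1/n\le U/b$, so
\[
U-g_i\le4\sqrt{\frac{\V(P_i,v)\iota U}b}+\frac{54D\iota U}b\le\frac\alpha2U+\frac{16\iota\V(P_i,v)}{\alpha b}.
\]
With Lemma~\ref{lem:local} this gives the stated accuracy.

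\textbf{Step 2: The schedule.} Process the cells in the subtree of $\cI_k$ depth first, children before parents. A cell of depth $K$ starts with all its pairs. Any other cell starts with the unfinished pairs of its children. Let $q$ be the current number of unfinished pairs in a cell of depth $l$. We work on the cell while $q>2d$, or while $q>0$ if it is $\cI_k$ itself. So at most $\ot(S)$ pairs are held at any time.

To work on the cell, run \texttt{Navigate} on $\cR$ with zero bonuses, together with the $q$ unfinished pairs with bonuses
\[
\beta_i=(1+\theta)c_i,\qquad\theta=\frac{5G}{\kappa^lq}.
\]
Restart it whenever a sample count reaches a power of two. There are $\poly$ restarts.

Suppose \texttt{Navigate} halted with $z$. Then all $q$ pairs would lie in the test set $\{i:\partial_iz\ge\theta g_i\}$. By (D2), this set has at most $G/(\kappa^k\theta)=\kappa^{l-k}q/5$ members in $\cI_k$. This is impossible for $l=k$. For $l>k$, Lemma~\ref{lem:hash}(i) gives $q\le2q/5+d$, contradicting $q>2d$. So it never halts.

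\textbf{Step 3: The cost.} Order the pairs of a cell by decreasing finishing time. Whenever the $n$-th of them is played, $q\ge n$. So the parts $\theta c_i$ of the bonuses sum to at most $5\iota bG\kappa^{-l}\sum_n1/n$ in this cell. There are $\kappa^{l-k}$ cells of depth $l$. The parts $c_i$ sum to at most $\iota b|\cI_k|\le\iota bG\kappa^{-k}$ over the whole scan. By Lemma~\ref{lem:nav}, the cost is $\ot(bG\kappa^{-k})+\poly$.
\end{proof}

We call $\mathtt{Scan}(0,\alpha)$ a \emph{precise scan}. It gives $\bar g_i\in[g_i,(1+2\alpha)g_i]$ for every pair, and costs $\ot(GH/\epsilon)$ plus a minor cost.

\subsection{Optimizing with Short Lists}\label{app:opt}

\subsubsection{Tree coordinates}

Make a precise scan and probe each pair $i$ as it is output. For every $s'\ne s(i)$, estimate $1/L+P_i(s')/g_i$ within a factor $2$, which takes $O(L\iota/g_i)$ samples. Round the estimate down to a power of two and regard it as the weight of an edge $\{s(i),s'\}$. Keep a maximum spanning forest of these edges, deleting the lightest edge of any cycle that forms. The result is a spanning tree with weights $W_e$. Every edge $e$ on its path from $s(i)$ to $s'$ satisfies
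\begin{equation}\label{eq:tree}
W_e\ge\tfrac14\big(1/L+P_i(s')/g_i\big).
\end{equation}
Describe a point $(\rho+\epsilon y_0,v+z)$, with $z$ taken modulo constants, by the vector $y\in\mathbb R^S$ with entries $y_0$ and $y_e=W_e(z(s)-z(s'))$ for the tree edges $e=(s,s')$. Its slacks are $g_i+f_i^\top y$. Here $f_{i,0}=\epsilon$, and $|f_{i,e}|$ is $1/W_e$ times the probability that the path from $s(i)$ to $s'\sim P_i$ uses $e$. Define
\[
u_i=\epsilon\tau_i+\len(i)/(4S^2),\qquad B=64S^2G^2 .
\]

\begin{lemma}\label{lem:tree}
(i) Every $z\in\cZ$ has $|y_e|\le8G$ for all $e$. (ii) We have $|f_{i,e}|\le4Sg_i$ and $u_i\le2g_i$, and $|f_i^\top y|\le Bu_i$ whenever $\|y\|_\infty\le16G$. (iii) Probing $i$ estimates $f_i$ and $u_i$ with any prescribed error $g_i/\poly$, at cost $\poly$ and in $O(S)$ additional space.
\end{lemma}
\begin{proof}
For (i), the pair that produced $e$ has $W_e\le2(1/L+P_i(s')/g_i)$, and Lemma~\ref{lem:local} applies. Part (ii) follows from \eqref{eq:tree}, (D1) and $\len(i)=\sum_e|f_{i,e}|$. For (iii), $f_{i,e}$ is the mean of a variable bounded by $4L$ with variance at most $16LSg_i$, so Bernstein's inequality applies. Since $\epsilon\le g_i$, it suffices to know $\tau_i$ within $1/\poly$, which takes $\poly$ samples.
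\end{proof}

Let $\cL\supseteq\cR$ be a list of size $\ot(S)$ with estimates $\bar g_j\in[g_j,\poly\cdot g_j]$, where $\bar g_j=c_j$ on $\cR$. Define
\[
\cP(\cL)=\{y:\ \|y\|_\infty\le16G,\ y_0\le0,\ \spn(z)\le L,\ f_j^\top y\ge-\bar g_j\ \ \forall j\in\cL\}.
\]
The last three conditions imply $z\in\cZ$. By Lemma~\ref{lem:tree}(i), the first condition therefore restricts only $y_0$.

\begin{lemma}\label{lem:lp}
Given a linear objective with coefficients bounded by $\poly$, we can find a point of $\cP(\cL)$ that is optimal within any prescribed $1/\poly$, at cost $\poly$ and in $\ot(S)$ space. The same holds on the face $y_0=0$.
\end{lemma}
\begin{proof}
Write the span and pair constraints in the form $w^\top y\le1$. Their coefficients are bounded by $4S$. Let $\nu(y)\ge0$ be the largest violation. For $y$ in the box given by the first two conditions, $y/(1+\nu(y))$ is feasible. So $\poly\cdot\nu(y)$ is an exact penalty. The projected subgradient method on the box optimizes the penalized objective in $\poly$ iterations, and tolerates errors $1/\poly$ in the coefficients. In each iteration we obtain the coefficients by probing the listed pairs one at a time. Finally, divide the result by one plus an upper estimate of $\nu$.
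\end{proof}

\subsubsection{Enforcing all constraints}

Put $B_k=B\kappa^{K-k}$, and let $N=\poly$ be the least power of two that is at least $2\iota B_0/\alpha$. The procedure \texttt{Monitor} maintains a \emph{watch list} of pairs with estimates. Its caller submits vectors $y^1,y^2,\dots$, at most $N$ in all. Each must lie in $\cP(\cL)$ for some $\cL$ containing the current watch list.

\begin{lemma}\label{lem:monitor}
\texttt{Monitor} uses $\ot(S)$ space and costs $\ot(GH/\epsilon)$ plus a minor cost. It ensures that
\[
\sum_{t\le n}f_i^\top y^t\ge-(n+\eta N)g_i\qquad\text{for all pairs $i$ and all }n\le N .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: The procedure.} Write $X_i(I)=\sum_{t\in I}f_i^\top y^t$ and $\nu_k=1+2\alpha+3\alpha(K-k)\le2$. The pairs of $\cI_K$ are always on the watch list, with estimates from a precise scan. For each dyadic length we keep the sum of the submissions in the current interval of that length.

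Suppose a dyadic interval $I$ has just ended and is the left half of a dyadic interval $I\cup I'\subseteq\{1,\dots,N\}$. For each $k<K$, run $\mathtt{Scan}(k,B_{k+1}/|I|)$. Probe each output pair to get an upper estimate $\hat X_i$ of $X_i(I)+B_{k+1}u_i$ with error at most $\alpha g_i$. If
\begin{equation}\label{eq:flag}
\hat X_i+\nu_{k+1}|I|\bar g_i<0,
\end{equation}
put $(i,\bar g_i)$ on the watch list for the duration of $I'$.

\textbf{Step 2: The invariant.} We claim that every completed dyadic interval satisfies
\begin{equation}\label{eq:inv}
Z_i^k(I):=X_i(I)+\nu_k|I|g_i\ge-B_ku_i\qquad\text{for all $k$ and all }i\in\cI_k .
\end{equation}
For $k=K$ this holds because these pairs are always watched. Let $k<K$, and consider halves $I,I'$ as above. The scan gives $|I|\bar g_i\le(1+\alpha)|I|g_i+B_{k+1}u_i$. If \eqref{eq:flag} holds, then $X_i(I')\ge-|I|\bar g_i$, so $Z^k_i(I')\ge-B_{k+1}u_i$. If it fails, then
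\[
X_i(I)\ge-B_{k+1}u_i-\alpha g_i-\nu_{k+1}|I|\bar g_i\ge-\nu_k|I|g_i-3B_{k+1}u_i .
\]
In both cases one of the two halves has $Z_i^k\ge-3B_{k+1}u_i$. A single submission has $Z_i^k\ge-B_{k+1}u_i$ by Lemma~\ref{lem:tree}(ii). Since $Z_i^k$ is additive, induction gives $Z_i^k\ge-(3l+1)B_{k+1}u_i$ on intervals of length $2^l$. As $3l+1\le\kappa$, this proves \eqref{eq:inv}.

A prefix $\{1,\dots,n\}$ is a union of at most $\iota$ dyadic intervals. So \eqref{eq:inv} with $k=0$ gives
\[
\sum_{t\le n}f_i^\top y^t\ge-(\nu_0n+2\iota B_0)g_i\ge-(n+\eta N)g_i .
\]

\textbf{Step 3: Space and cost.} The pairs that satisfy \eqref{eq:flag} lie in the test set $\{i:Z_i^{k+1}(I)<-B_{k+1}u_i\}$. By \eqref{eq:inv}, this set misses $\cI_{k+1}$. By Lemma~\ref{lem:hash}(ii), each scan therefore adds fewer than $\kappa d$ pairs. Only one interval of each length is current, so the watch list has size $\ot(S)$.

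For a fixed $k$ and a fixed length $|I|$, there are at most $N/|I|$ scans. Apart from minor costs, together they cost
\[
\ot\Big(\frac N{|I|}\cdot\frac{GH|I|}{\kappa^kB_{k+1}\epsilon}\Big)=\ot\Big(\frac{\kappa N}{B_0}\cdot\frac{GH}\epsilon\Big)=\ot\Big(\frac{GH}\epsilon\Big).\qedhere
\]
\end{proof}

\subsubsection{Approximating sums over all pairs}

Let $a_i=\omega_if_i/g_i$ and $\|y\|_*=\sum_i|a_i^\top y|+\|y\|_1/(16GS)$. By (D2), every $y\in\cP(\cL)$ with $y_0=0$ has $\|y\|_*\le2G$. The next lemma adapts the argument of \citet{CP} to our access model, using the decreasing regularization of \citet{KLMMS}.

\begin{lemma}\label{lem:sample}
A procedure \texttt{Sample} uses $\ot(S)$ space, $O(\iota)$ precise scans and a further cost $\poly$. In its last scan it keeps pair $i$, with its estimate $\bar g_i$, with a probability $p_i$. Let $\chi_i$ indicate this event. Then $\sum_i\chi_i=\ot(S)$ and $\sum_i\chi_i\omega_i/p_i\le2\Omega$. Moreover, fix $x>0$ and $1$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, which may depend on the estimates but not on the coins. With probability at least $1-e^{-\iota}$,
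\[
\sup_{\|y\|_*\le x}\Big|\sum_i\Big(\frac{\chi_i}{p_i}-1\Big)\phi_i(a_i^\top y)\Big|\le\alpha x .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: The probabilities.} For $M\succ0$ define
\[
w_i(M)=\sqrt{a_i^\top M^{-1}a_i}+\frac{\omega_i}\Omega,\qquad F_\mu(M)=\mu I+\sum_i\frac{a_ia_i^\top}{w_i(M)}.
\]
Write $M\approx_tM'$ if $M/t\preceq M'\preceq tM$. This implies $F_\mu(M)\approx_{\sqrt t}F_\mu(M')$. We maintain $M\approx_{256}F_\mu(M)$, starting from $M=\mu I$ with a large $\mu=\poly$. The invariant gives $\sum_ia_i^\top M^{-1}a_i/w_i\le256S$, and hence $\sum_iw_i\le256S+2$.

The matrix $M$ is a multiple of $I$ plus a weighted sum of $\ot(S)$ matrices $f_jf_j^\top$. It is stored as a list of pairs and scalars. Its eigenvalues lie in $[1/\poly,\poly]$, and probing lets us multiply by it with error $1/\poly$. So gradient descent computes $M^{-1}a$ with error $1/\poly$ for any $a$ with $\|a\|\le\poly$.

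In a precise scan, compute in this way $\hat w_i\in[w_i,2w_i]$ for each output pair. Keep the pair with probability $p_i=\min\{1,Q\hat w_i\}$, where $Q=C_2\iota/\alpha^2$ and $C_2$ is a large constant. The interaction during this scan does not depend on its coins, so we may condition on the interaction. The two bounds on $\chi$ then follow from the Chernoff bound. Let
\[
M'=\mu I+\sum_i\frac{\chi_i}{p_i}\cdot\frac{\omega_i^2f_if_i^\top}{\hat w_i\bar g_i^2}.
\]
Its mean lies between $F_\mu(M)/3$ and $F_\mu(M)$. Each term with $p_i<1$ is at most $768/Q$ times this mean, and the deterministic terms can be split into pieces that small. Lemma~\ref{lem:known}(b) gives $M'\approx_4F_\mu(M)$. Hence $M'\approx_{1024}M$, and
\[
F_{\mu/2}(M')\approx_2F_\mu(M')\approx_{32}F_\mu(M)\approx_4M'.
\]
So the invariant holds for $(M',\mu/2)$. Repeat until $\sqrt\mu\le1/(16GS)$, and then make one last scan with the same sampling rule.

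\textbf{Step 2: The deviation.} Let $F=F_\mu(M)$. Append the vectors $\sqrt\mu\,\mathbf e_1,\dots,\sqrt\mu\,\mathbf e_S$, with $w_j=1$, to the family $(a_j)$. Then
\[
F=\sum_j\frac{a_ja_j^\top}{w_j},\qquad a_j^\top F^{-1}a_j\le256w_j^2,\qquad\sum_j|a_j^\top y|\le\|y\|_* .
\]
Pairs with $p_i=1$ contribute no error. Let $\xi=\sum_{i:p_i<1}\sigma_i\chi_ia_i/p_i$ with random signs $\sigma_i$. Then
\[
|\xi^\top y|=\Big|\sum_j\frac{\xi^\top F^{-1}a_j}{w_j}\,a_j^\top y\Big|\le\|y\|_*\max_j\frac{|\xi^\top F^{-1}a_j|}{w_j}.
\]
Each $\xi^\top F^{-1}a_j/w_j$ is a sum of independent centered terms bounded by $256/Q$. Its variance is at most
\[
\sum_i\frac{(a_i^\top F^{-1}a_j)^2}{Qw_iw_j^2}\le\frac{a_j^\top F^{-1}a_j}{Qw_j^2}\le\frac{256}Q .
\]
By Bernstein's inequality, the maximum has $L^\iota$ norm $O(\sqrt{\iota/Q})$. Lemma~\ref{lem:known}(c) with $q=\iota$ and Markov's inequality finish the proof.
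\end{proof}

\subsection{Updating the Design}\label{app:update}

Both updates first build the tree and start a new \texttt{Monitor}. They make all measurements with the old design. Primes denote the new design, and we will show that $g_i'\ge g_i/3$. A final precise scan and probes give each $g_j'$, $j\in\cR'$, from above with error at most $3\alpha g_j$. These are valid new prices. By Lemmas~\ref{lem:scan}--\ref{lem:sample} and the bound on the number of rounds proved below, each update uses $\ot(S)$ space and costs $\ot(GH/\epsilon)$ plus a minor cost.

\paragraph{\texttt{Lower}.} Repeat $N$ times: minimize $y_0$ within $\alpha$ over $\cP(\cR\cup\text{watch list})$ and submit the solution. Move to the point with coordinates $\bar y/2$, where $\bar y$ is the average submission. Set $\epsilon'=(1-\eta)\epsilon/2$, $\cR'=\cR$ and $G'=12G$.

\begin{lemma}\label{lem:lower}
After \texttt{Lower}, $g_i'\ge\frac{1-\eta}2g_i$ for all $i$, $\rho'-\rho^*\le\frac{1+\eta}2(\rho-\rho^*)$, and (D2) holds.
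\end{lemma}
\begin{proof}
Lemma~\ref{lem:monitor} gives $f_i^\top\bar y\ge-(1+\eta)g_i$, which is the first claim. The point $(\rho^*,h^*)$ lies in each of the polytopes. So $\rho+\epsilon\bar y_0\le\rho^*+\alpha\epsilon$, and the second claim follows from $\epsilon\le\rho-\rho^*$.

Let $\hat z=v'-v$. Then $\spn(\hat z)\le L/2$, and $\partial_j\hat z\ge g_j'-g_j$ because $\rho'\le\rho$. For $z\in\cZ'$, both $\hat z$ and $\hat z+z/2$ therefore lie in $\cZ$. Hence $\sum_i\omega_i|\partial_iz|/g_i\le4G$. Since $g_i'\ge g_i/3$, (D2) follows.
\end{proof}

\paragraph{\texttt{Center}.} This procedure works on the face $y_0=0$. Let $\psi(x)=\ln(1+x)$ for $x\ge-\frac12$, continued with slope $2$ to the left. Then $\psi$ is concave, $0<\psi'\le2$, and $\psi'$ is $4$-Lipschitz. Put $\Lambda=200\alpha G$, and start with $\bar y=0$ and $\cL=\cR$. Round $r=1,2,\dots$ has two parts.
\begin{enumerate}
\item Run \texttt{Sample}, add the kept pairs to $\cL$, and define $\Phi_r(y)=\sum_i(\chi_i\omega_i/p_i)\,\psi(f_i^\top y/\bar g_i)$.
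\item Estimate $\nabla\Phi_r(\bar y)$ by probing, and maximize $\nabla\Phi_r(\bar y)^\top y$ over $\cP(\cL\cup\text{watch list})$. By Lemma~\ref{lem:lp}, we either find $y$ with value at least $r\Lambda$, or learn that the maximum is at most $r\Lambda+1$. In the first case, submit $y$, add $y/N$ to $\bar y$, and repeat this part. In the second case, add the watch list to $\cL$ and end the round.
\end{enumerate}
Stop after a round with no submission. Move to the point with coordinates $\bar y$, and set $\epsilon'=(1-2\eta)\epsilon$, $\cR'=\cL$ and $G'=G/12$.

\begin{lemma}\label{lem:center}
\texttt{Center} makes at most $\alpha N$ submissions and at most $\iota$ rounds. Afterwards $\rho'=\rho$, $g_i'\ge(1-2\eta)g_i$ for all $i$, and (D2) holds.
\end{lemma}
\begin{proof}
\textbf{Step 1: The number of submissions.} Let $\Phi(y)=\sum_i\omega_i\psi(f_i^\top y/g_i)$. Let $\bar y^{r}$ be the iterate at the start of round $r$, and let $\bar y$ be the iterate $n$ submissions later, possibly in a later round. Then $\|\bar y-\bar y^r\|_*\le2Gn/N$. Apply Lemma~\ref{lem:sample} to the terms of $\Phi_r$ centered at $\bar y^r$, which are $2$-Lipschitz, for each $n\le N$. For $t=g_i/\bar g_i\in[1-2\alpha,1]$, the function $\psi(x)-\psi(tx)$ is $8\alpha$-Lipschitz. Together these facts give
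\begin{equation}\label{eq:close}
\big|\Phi_r(\bar y)-\Phi_r(\bar y^r)-\Phi(\bar y)+\Phi(\bar y^r)\big|\le20\alpha Gn/N .
\end{equation}
Each submission has $|f_i^\top y|\le Gg_i$. So a submission in round $r$ raises $\Phi_r$ by at least $r\Lambda/N-4\Omega G^2/N^2\ge(r\Lambda-\alpha G)/N$. By \eqref{eq:close}, the first $n$ submissions of round $r$ raise $\Phi$ by at least
\begin{equation}\label{eq:gain}
(r\Lambda-21\alpha G)\,n/N .
\end{equation}
We have $\Phi(0)=0$, and $\Phi\le\Omega\ln(1+G)\le\Omega\iota$ during the first $N$ submissions. Since $G\ge\Omega\iota/\alpha^2$, there are at most $\alpha N$ submissions. Lemma~\ref{lem:monitor} now gives $g_i'\ge(1-2\eta)g_i$.

\textbf{Step 2: The number of rounds.} Let $n_r$ be the number of submissions in round $r$. Those of round $r+1$ lie in the last polytope of round $r$. By concavity, they raise $\Phi_r$ by at most $(r\Lambda+1)n_{r+1}/N$. Using \eqref{eq:close} twice and comparing with \eqref{eq:gain},
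\[
\big((r+1)\Lambda-21\alpha G\big)n_{r+1}\le(r\Lambda+1)n_{r+1}+20\alpha G(2n_r+n_{r+1}).
\]
As $\alpha G\ge1$, this gives $n_{r+1}\le n_r/2$. So there are at most $\log_2N+2\le\iota$ rounds.

\textbf{Step 3: Centrality.} Consider the sample of the last round. For $y\in\cP(\cR')$ with $y_0=0$, put $\ell_i=f_i^\top y/g_i$ and
\[
t_i=\frac{g_i}{\bar g_i+f_i^\top\bar y}\in\Big[\frac{g_i}{2g_i'},\,2\Big].
\]
The stopping rule gives $\sum_i(\chi_i\omega_i/p_i)t_i\ell_i\le\iota\Lambda+1$. The kept pairs belong to $\cR'$, so they have $\ell_i\ge-2$. Therefore
\[
\sum_i(\chi_i\omega_i/p_i)\,t_i|\ell_i|\le\iota\Lambda+1+16\Omega .
\]
The iterate $\bar y$ was fixed before this sample was drawn. So Lemma~\ref{lem:sample} applies to the functions $t_i|x|$, and
\begin{equation}\label{eq:central}
\sum_i\omega_i\frac{|f_i^\top y|}{g_i'}\le2(\iota\Lambda+1+16\Omega+4\alpha G)\le442\,\iota\alpha G\le\frac G{48}.
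\end{equation}
Let $\hat z=v'-v$, so that $\spn(\hat z)\le\alpha L$ and $\partial_j\hat z=g_j'-g_j$. For $z\in\cZ'$, the coordinates of both $\hat z$ and $\hat z+z/2$ lie in $\cP(\cR')$. Applying \eqref{eq:central} to both gives $\sum_i\omega_i|\partial_iz|/g_i'\le G/12$.
\end{proof}

\paragraph{\texttt{Exploit}.} Run the loop of \texttt{Lower} without moving the point, and remember the list $\cL$ that produced the submission with the largest $y_0$. Obtain prices $c_j\in[g_j,2g_j]$ for $\cL$ from a precise scan. Then run \texttt{Navigate} on $\cL$ with all bonuses equal to $30\epsilon$.

\begin{lemma}\label{lem:exploit}
\texttt{Exploit} never halts. It costs $\ot(GH/\epsilon)+90\epsilon T$ plus a minor cost.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:monitor}, the point with coordinates $\bar y/(1+\eta)$ has nonnegative slacks. So $\bar y_0\ge-12(1+\eta)$ by \eqref{eq:weak} and (D1). Hence $y_0>-15$ on all of $\cP(\cL)$. If \texttt{Navigate} halted with $z$, then $(\rho-15\epsilon,v+z/2)$ would lie in $\cP(\cL)$, a contradiction. The cost follows from Lemmas~\ref{lem:nav} and~\ref{lem:monitor}.
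\end{proof}

\subsection{Completing the Proof}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm}]
The algorithm makes at most $3\iota$ updates. By Lemmas~\ref{lem:lower} and~\ref{lem:center}, each preserves (D2) and the inequalities $g_i\ge\epsilon\tau_i$, does not increase $\rho$, and multiplies $(\rho-\rho^*)/\epsilon$ by at most $1+3\eta$. This ratio is initially at most $6$, and $(1+3\eta)^{3\iota}\le2$. So (D1) always holds. Each update adds $\ot(S)$ pairs to $\cR$, which gives the space bound. The time bound follows from the descriptions of the subroutines.

Let $\epsilon_T=\sqrt{HSA/T}$. In the first loop $\epsilon\ge\frac12$, so that loop costs $\poly$. Afterwards $G=\ot(SA)$, and $\epsilon$ decreases geometrically to a value in $[\epsilon_T/3,\epsilon_T]$. All minor costs together are at most $\poly\cdot(1+\zeta/\epsilon_T)$, with a polynomial that does not depend on $\zeta$. Let $\zeta$ be the reciprocal of this polynomial. The total cost is then
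\[
\ot(HSA/\epsilon_T+\epsilon_TT)+\poly=\ot(\sqrt{HSAT})+\poly .
\]

It remains to convert cost into regret. Let $\Delta_i=g_i(\rho^*,h^*)\ge0$. For each design, $-\partial_i(v-h^*)\ge\Delta_i-g_i$. Apply Lemma~\ref{lem:drift} to $v-h^*$ along the steps taken under that design, and sum over the designs. For the steps after initialization, this gives
\[
\sum_t\Delta_{i_t}\le\ot(\sqrt{HSAT})+\poly .
\]
Lemmas~\ref{lem:square} and~\ref{lem:drift}, applied to $(\max h^*-h^*)^2$, give $\sum_t\V(P_{i_t},h^*)\le8\spn(h^*)T+\poly$. Now $\rho^*-r_i=\Delta_i-\partial_ih^*$, and initialization takes $\poly$ steps. Telescoping and Freedman's inequality yield
\[
\mathrm R(T)\le\poly+\sum_t\Delta_{i_t}+\sum_t\big(P_{i_t}h^*-h^*(s_{t+1})\big)\le\ot\Big(\sqrt{HSAT}+\sqrt{\spn(h^*)T}\Big)+\poly .
\]
Since $H\le2+2\spn(h^*)$ and $\poly\le T^{1/4}$, the theorem follows.
\end{proof}

\end{document}
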